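# Trap-free embeddings for linear control on closed manifolds via feedback integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear PD law in the ambient space of $3\times3$ matrices stabilizes every attitude of a rigid body almost globally. On other embedded configuration spaces the same law can trap an open set of states. We show that this is always a fault of the embedding. Every closed connected $n$-manifold embeds in a Euclidean space, of dimension depending only on $n$, so that the distance from each of its points has no other local minimum. Every closed connected Riemannian manifold also has an isometric embedding with this property, in a dimension that may depend on the manifold and its metric. For a fully actuated system with the induced kinetic energy, analytic embeddings of this kind make the linear law almost globally stabilizing for all set-points and all positive gains. Convergence persists from almost every ambient initial state of an exponentially attracting feedback integrator with bounded solutions.

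## I. Introduction

Continuous time-invariant feedback cannot globally stabilize a mechanical system on a closed manifold [4], so the goal is almost global stability. The usual route is a navigation function built for the given set-point [5], [6]. To handle all set-points together, one uses a transitive symmetry group [8] or assumes a compatible error map [7].

Chang [2] proposed instead to embed the manifold and design a linear controller in the ambient space. A feedback integrator [3] returns stray states to the manifold. The resulting guarantee is local. Tejaswi, Sukumar and Banavar [1] showed with a height function that, for $SO(3)\subset\mathbb R^{3\times3}$, the linear PD law works almost globally. Their law is a damped Euclidean spring joining the state to the set-point. We ask: *which configuration spaces can be embedded so that this spring works for every set-point?*

The obstacle is a second local minimum of the distance to the set-point. Excluding such minima for all centres in the ambient space is essentially Banchoff's spherical two-piece property. Among smooth closed surfaces in $\mathbb R^3$, only round spheres and cyclides of Dupin have it [9]. Our centres lie on the manifold, as in greedy embeddings of graphs [10], and the answer is then very different:

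- Every closed connected Riemannian manifold has a suitable isometric embedding (Theorem 1).
- Every compact connected Lie group has a suitable orthogonal representation (Corollary 1).
- If isometry is not required, the ambient dimension can be bounded in terms of $n$ alone, however complicated the topology (Theorem 2).

To our knowledge these statements are new. The proofs borrow several ideas: excluding minima by the maximum principle [11], reusing coordinates by colouring [12], making a manifold coarsely resemble a space of higher dimension [13], and making its Laplacian imitate a graph [14].

Section II recalls the rigid body design. Section III constructs the embeddings and proves stability (Theorem 3). Section IV gives examples, and the Appendix constructs an auxiliary map.

*Notation:*

- $Q$ is a closed connected smooth $n$-manifold, with a compatible real-analytic structure.
- Given a metric, $d=d(x,y)$ is the distance and $\Delta=\operatorname{tr}\nabla^2$. Derivatives of functions of $(x,y)$ act on $x$. The derivative along unit-speed geodesics leaving $y$ is $\partial_r$.
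- $J\phi=(\nabla\phi,\nabla^2\phi)$ and $|J\phi|=|\nabla\phi|+|\nabla^2\phi|$, with the Frobenius norm.
- $g_0$ is the Euclidean metric. The positive constants $c,C$ may change from line to line.

## II. Stabilization of a rigid body using a linear spring

Let $Q\subset\mathbb R^N$ have tangent projection $\Pi$ and second fundamental form $\mathrm{II}$. On $\mathcal M=TQ$ consider

$$\dot x=v,\qquad \dot v=\Pi(x)u+\mathrm{II}_x(v,v). \tag{1}$$

Any fully actuated mechanical system on $Q$ takes this form after a preliminary feedback. Its inertia needs no compensation when the embedding is isometric. The control law is

$$u=-k_p(x-x_0)-k_dv,\qquad k_p,k_d>0. \tag{2}$$

For $Q=SO(3)$, put $x=R$ and $v=R\hat\Omega$, and let $Z_k$ be the skew part of $R_0^TR$. Then (1)–(2) become

$$\dot R=R\hat\Omega,\qquad \dot\Omega=-k_pZ_k^\vee-k_d\Omega .$$

This is the closed loop of [1], where the term $-k_eR(R^TR-I)$ is added to $\dot R$ off the manifold.

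We call a smooth vector field a *feedback integrator* for (1)–(2) if:

- it is defined on an open subset $\mathfrak R$ of a Euclidean space, containing $\mathcal M$ as a closed submanifold;
- it agrees with (1)–(2) on $\mathcal M$;
- every forward solution stays in a compact subset of $\mathfrak R$ and approaches $\mathcal M$ exponentially.

One always exists. Write a state near $\mathcal M$ as $(x+a,v+b)$, with $(x,v)\in\mathcal M$ and $a,b$ normal at $x$. Let $(x,v)$ follow (1)–(2), and set $\dot a=-\dot\Pi a-k_ea$ and $\dot b=-\dot\Pi b-k_eb$ with $k_e>0$. Then $a,b$ stay normal and decay like $e^{-k_et}$.

## III. Ambient control formulation using trap-free embeddings

### A. Preliminaries

**Definition 1.** A *resting point* of $\psi\in C^2(Q)$ is a critical point with positive semidefinite Hessian. The function is *trap-free* if it has exactly one resting point and its Hessian there is positive definite. A map $f:Q\to\mathbb R^N$ is *trap-free* if $\psi_y=\frac12|f-f(y)|^2$ is trap-free for every $y\in Q$.

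The resting point of $\psi_y$ is then $y$, so $f$ is an embedding. In any metric, a resting point satisfies

$$|J\psi|\le\Delta\psi. \tag{3}$$

**Lemma 1.** Trap-free functions and trap-free maps form $C^2$-open sets.

*Proof.* The Hessian of a trap-free function is positive definite on a convex coordinate ball about its minimizer. A small perturbation therefore has at most one critical point there. Outside the ball, $|\nabla\psi|+\max(0,-\lambda_{\min}\nabla^2\psi)$ has a positive lower bound, so no resting point appears. The perturbed function has a minimizer, hence exactly one resting point. For maps, use compactness of the family $\{\psi_y\}$. ∎

Analytic maps are $C^2$-dense [19], so a trap-free map can always be made analytic. The round circle settles $n=1$, and we assume $n\ge2$ in the constructions.

A metric has *bounded geometry* if its injectivity radius is bounded below and each covariant derivative of its curvature is bounded. In this subsection, constants depend only on $n$, these bounds and the named parameters. A *local system* is a finite family of smooth functions with bounded $C^3$ norms and supports of bounded diameter, such that boundedly many supports meet any unit ball.

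Let $G(x,y)$ be the kernel of $(1-\Delta)^{-1}$. We use these standard consequences of heat kernel bounds, Harnack's inequality and interior estimates.

- $G$ is positive and symmetric, and $\Delta G=G$ off the diagonal.
- For each $r>0$, $G$ is bounded below on $\{d\le r\}$. On $\{d\ge r\}$, it and its derivatives are bounded and tend to zero uniformly as $d\to\infty$.
- $|JG|\le hG$ for $d\ge2$, where $h\ge1$ is a constant. If the unit ball about $x$ is Euclidean, one can take $h=h_0(n)$ at $x$.

**Lemma 2.** There is $\delta>0$ such that, for every $\tau>0$, there is a local system $w$ with $|w|$ constant for which $E_y=\frac12|w-w(y)|^2$ satisfies

(a) $\partial_rE_y\ge d$ for $0<d\le\delta$;

(b) $\Delta E_y\le-G+\tau$ for $d\ge\delta$;

(c) $|J(E_y+G)|\le\tau$ for $d\ge1$.

*Proof.* Take a uniform atlas $\kappa_i$ with values in the unit ball, and cutoffs $\chi_i\ge0$ whose sets $\{\chi_i=1\}$ cover $Q$. Normalize the vector with components $\chi_i$ and $\chi_i(2+\kappa_i^j)$ to unit length, and call it $\nu$. Ratios of its components recover the coordinates, so $|\nu(x)-\nu(y)|\ge c\min(d,1)$.

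Put $\gamma=\langle\nu(x),\nu(y)\rangle\in[0,1]$. Taylor's formula gives $r_0<1$ with $\partial_r\gamma\le-cd$ for $d\le r_0$. Choose $\lambda<1$ and $\delta<r_0$ so that

$$\gamma\le\lambda^2\ \text{ for } d\ge r_0,\qquad \gamma\ge\lambda^{1/2}\ \text{ for } d\le\delta .$$

We build $w$ in three parts.

- Cut $G$ off near the diagonal and at a large distance depending on $\tau$. Use a partition of unity and polynomial approximation in product charts. This approximates $G$ in $C^2$ on $\{d\ge\delta\}$ by
$$\sum_l\big(a_l(x)b_l(y)+b_l(x)a_l(y)\big),$$
where each $a_l$ and $b_l$ has support of diameter less than $\delta$. The functions $w_l=a_l+b_l$ form a local system, and $\sum w_l(x)w_l(y)$ equals the displayed sum for $d\ge\delta$.

- Append the functions $\sigma_i\,(C-\sum w_l^2)^{1/2}$, where $\sum\sigma_i^2=1$ and each $\sigma_i$ has support of diameter less than $\delta$. The length becomes constant, and inner products for $d\ge\delta$ are unchanged. The resulting $E_y$ satisfies (b) and (c) with $\tau/2$, if the approximation was close enough. It is minimal at $y$, so $|\partial_rE_y|\le Cd$.

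- Append $\lambda^{-p/2}\nu^{\otimes p}$, which adds $\lambda^{-p}-(\gamma/\lambda)^p$ to $E_y$. For $d\le\delta$, the radial derivative of this term is at least $cp\lambda^{-p/2}d$. For $\delta\le d\le r_0$, its Laplacian is nonpositive when $p$ is large, since
$$\Delta\gamma^p=p\gamma^{p-2}\big((p-1)|\nabla\gamma|^2+\gamma\Delta\gamma\big).$$
For $d\ge r_0$, its first two derivatives tend to zero uniformly as $p\to\infty$.

A large $p$ gives (a)–(c). ∎

### B. Isometric embeddings

**Theorem 1.** Every closed connected smooth Riemannian manifold $(Q,g)$ has a smooth trap-free isometric embedding in some Euclidean space. If $g$ is analytic, the embedding can be taken analytic.

*Proof.* Apply Lemma 2 with $\tau<\inf G$. By (a), $y$ is the only critical point of $E_y$ with $d\le\delta$, and it is nondegenerate. By (b) and (3), there is no other resting point. So $w$ is trap-free.

Replace $w$ by a trap-free analytic map $f$, scaled so that $g_1=g-f^*g_0$ is positive definite. Nash's theorem [15] gives an isometric embedding $\iota:(Q,g_1)\to\mathbb R^s$, analytic if $g$ is. For small $t>0$, put

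$$\mu=s^{-1/2}(\cos t\iota_j,\ \sin t\iota_j)_{j\le s}.$$

Then $|\mu|=1$ and $\mu^*g_0=(t^2/s)g_1$. The function $\gamma=\langle\mu(x),\mu(y)\rangle$ lies in $(0,1)$ off the diagonal. The map

$$f_p=\Big(f,\ \sqrt{s/(pt^2)}\;\mu^{\otimes p}\Big)$$

is isometric for every $p\ge1$, and

$$\tfrac12|f_p(x)-f_p(y)|^2=\tfrac12|f(x)-f(y)|^2+\frac{s}{pt^2}(1-\gamma^p).$$

On a punctured neighbourhood of the diagonal, independent of $p$, both terms have positive radial derivative. Away from the diagonal the first term has no resting point, and the second tends to zero in $C^2$. Hence $f_p$ is trap-free for large $p$. ∎

**Corollary 1.** Every compact connected Lie group has a faithful orthogonal representation that is a trap-free embedding.

*Proof.* Take a bi-invariant metric and $w$ as above. Average $\langle w(x),w(y)\rangle$ over simultaneous left and right translations. This preserves the linear inequalities (a) and (b). It gives a kernel $\kappa(y^{-1}x)$, where $\kappa$ is a smooth real positive definite class function and $-\kappa$ is trap-free.

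The character expansion of $\kappa$ converges in $C^2$. Its coefficients are nonnegative, and equal on conjugate characters. Truncate it, make the coefficients rational and clear denominators. By Lemma 1 we obtain the character $\chi$ of an orthogonal representation $\varrho$ with $-\chi$ trap-free. Finally, $\frac12|\varrho(x)-\varrho(y)|^2=\chi(e)-\chi(y^{-1}x)$. ∎

### C. Embeddings in bounded dimension

**Theorem 2.** For each $n$ there is $N(n)$ such that every closed connected smooth $n$-manifold has an analytic trap-free embedding in $\mathbb R^{N(n)}$.

Lemma 2 uses boundedly many functions near each point. We will let distant functions share a coordinate, and overpower their interference with the following map. Put $m=2n-1$ if $n\ge3$, and $m=2$ if $n=2$. Let $Y\subset\mathbb R^{m+1}$ be the sphere of radius $L$ about the origin, and put $\theta=1/(2h_0)$.

**Proposition 1.** For every integer $L\ge L_0(Q)$ there are a metric of bounded geometry on $Q$ and a smooth map $\pi:Q\to Y$ with the following properties. All bounds depend only on $n$.

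(P1) $\nabla\pi$ never vanishes, $|J\pi|\le C$, and $d(x,y)\le C|\pi(x)-\pi(y)|+C$.

(P2) $|J\langle\xi,\pi\rangle(x)|\ge c|\xi|$ for every $x$ and every $\xi\in T_{\pi(x)}Y$.

(P3) At each $x$, either $|\Delta\pi|\le C/L$, or the unit ball about $x$ is Euclidean and $|\Delta\langle\xi,\pi\rangle|\le\theta|J\langle\xi,\pi\rangle|$ for all such $\xi$.

The proof is in the Appendix.

*Proof of Theorem 2.* All constants below depend only on $n$, and $L$ is chosen last.

Put $F_y=\frac12|\pi-\pi(y)|^2$. Given $x$ and $y$, let $\alpha$ be the angle between $\pi(x)$ and $\pi(y)$. Let $\xi$ be the component of $-\pi(y)$ tangent to $Y$ at $\pi(x)$, so that $|\xi|=L\sin\alpha$. With $\phi=\langle\xi,\pi\rangle$, we have at $x$

$$\nabla F_y=\nabla\phi,\qquad \nabla^2F_y=\nabla^2\phi+\cos\alpha\;\pi^*g_0. \tag{4}$$

For large $L$, (P2) and (P3) give, at $x$,

$$|J\phi|\ge c|\xi|,\qquad|\Delta\phi|\le\tfrac12|J\phi|. \tag{5}$$

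Take $w$ from Lemma 2 with $\tau=1/A$. We first show that $\psi_y=F_y+AE_y$ is trap-free for a suitable constant $A$.

- *The case $\alpha\le\pi/2$ with $d$ large.* Suppose $d\ge2$ and $x$ is a resting point. By (c) and (4), $J\psi_y=J\phi-A\,JG+O(1)$, with an error bound independent of $A$. From (3) and $\Delta G=G$ we get $|J\psi_y|+AG\le|\Delta\phi|+C$. Therefore
$$|J\phi|\le|J\psi_y|+hAG+C\le h|\Delta\phi|+C.$$
In the first alternative of (P3), $|\Delta\phi|\le C$. In the second, $h|\Delta\phi|\le\frac12|J\phi|$. Either way $|\xi|\le C$. Since $|\pi(x)-\pi(y)|\le\sqrt2|\xi|$, (P1) gives $d\le r_1$, with $r_1\ge2$ independent of $A$.

- *The case $d\le r_1$.* For $d\ge\delta$, (b) gives $\Delta\psi_y\le C-AG$. For $d\le\delta$, (a) gives $\partial_r\psi_y\ge(A-C)d$. Fix $A$ so large that the first bound is negative and the second is positive. The only resting point in this range is then $y$, and it is nondegenerate.

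- *The case $\alpha>\pi/2$.* For large $L$, $d$ exceeds the diameters of the supports, so $E_y$ is constant near $x$. At a resting point, (4) gives $\nabla\phi=0$ and $\nabla^2\phi\succeq|\cos\alpha|\,\pi^*g_0\ne0$. Hence $0<|J\phi|\le\Delta\phi$, which contradicts (5).

It remains to reduce the number of coordinates. Say that two components of $w$ *conflict* if their supports contain points $x,y$ with $|\xi|\le r_2$. For such points, $\pi(y)$ is within $2r_2$ of $\pm\pi(x)$. By (P1), each component conflicts with at most $C(r_2)$ others. Colour the components with $C(r_2)+1$ colours so that conflicting ones differ. Add up the components of each colour, and call the result $\bar w$.

Components of one colour have disjoint supports. Thus $|\bar w|$, $|\nabla\bar w|$ and $|\nabla^2\bar w|$ are bounded independently of $r_2$. Let $\bar\psi_y$ be half the squared distance from $y$ under the map $(\pi,\sqrt A\,\bar w)$.

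- Where $|\xi|<r_2$, we have $\bar\psi_y=\psi_y$ near $x$, so $y$ is the only resting point.
- Everywhere, $J\bar\psi_y=J\phi+O(1)$, independently of $r_2$. At a resting point, (3) and (5) therefore give $|\xi|\le C$.

Fix $r_2$ larger than this last constant. Then $(\pi,\sqrt A\,\bar w)$ is trap-free, and its dimension depends only on $n$. Lemma 1 lets us make it analytic. ∎

### D. Stabilization

**Theorem 3.** Let $Q\subset\mathbb R^N$ be an analytic trap-free embedding. For every $x_0\in Q$ and all $k_p,k_d>0$, the equilibrium $(x_0,0)$ of (1)–(2) is locally exponentially stable on $\mathcal M$. It attracts almost every point of $\mathcal M$, and almost every point of the domain $\mathfrak R$ of any feedback integrator.

*Proof.* We combine the height function of [1] with the Łojasiewicz argument of [16], [17]. Put $\psi=\frac12|x-x_0|^2$ on $Q$. The closed loop is $\nabla_tv=-k_p\nabla\psi-k_dv$. Its linearization at $(x_0,0)$ is Hurwitz, because $\nabla^2\psi(x_0)=I$. Define

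$$W=k_p\psi+\tfrac12|v|^2+\epsilon\langle\nabla\psi,v\rangle,\qquad S=|v|+|\nabla\psi|.$$

For small $\epsilon>0$ we have, on $\mathcal M$,

$$\dot W=-k_d|v|^2+\epsilon\nabla^2\psi(v,v)-\epsilon k_d\langle\nabla\psi,v\rangle-\epsilon k_p|\nabla\psi|^2\le-cS^2 .$$

Also $|\nabla W|\le CS$ on compact sets.

- *Every solution converges.* For large $t$, project an ambient solution to its nearest point $(x,v)\in\mathcal M$. The projection satisfies (1)–(2) up to $O(e^{-\lambda t})$, for some $\lambda>0$. Put $\sigma=S+e^{-\lambda t}$ and $V=W+Ce^{-2\lambda t}$. For large $C$, we get $\dot V\le-c\sigma^2$.

  Thus $V$ decreases to a limit $k_p\ell$. Barbalat's lemma gives $\sigma\to0$, and so $\psi\to\ell$. The Łojasiewicz inequality gives $\vartheta\in[\frac12,1)$ with $|\psi-\ell|^\vartheta\le C|\nabla\psi|$ near the compact set $\{\psi=\ell\}$. Hence $(V-k_p\ell)^\vartheta\le C\sigma$ for large $t$, and
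$$-\tfrac{d}{dt}(V-k_p\ell)^{1-\vartheta}\ge c\sigma .$$
So $\sigma$ is integrable. The speed of $(x,v)$ is at most $C\sigma$, so the solution converges to an equilibrium $(x_*,0)$.

- *Other limits are exceptional.* If $x_*\ne x_0$, then $\nabla^2\psi(x_*)$ has an eigenvalue $-a<0$. The positive root of $s^2+k_ds-k_pa$ is an eigenvalue of the linearization on $\mathcal M$, and so also of the ambient one.

  By the centre-stable manifold theorem [18], the points whose forward orbits stay in a certain neighbourhood of $(x_*,0)$ form a null set. Countably many such neighbourhoods cover the undesired equilibria. A solution converging to one of them lies in one of these null sets at some integer time. Flow maps are local diffeomorphisms, so the corresponding initial states form a null set. This argument applies both on $\mathcal M$ and on $\mathfrak R$. ∎

## IV. Examples

### A. Embeddings with traps

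On the ellipse $(a\sin t,-b\cos t)$, the squared distance to $(0,b)$ is $4b^2+(a^2-2b^2)t^2+O(t^4)$. If $a>\sqrt2\,b$, law (2) has a second exponentially stable equilibrium.

Matrix groups can fail too. On $SU(5)$, for traceless skew-Hermitian $X$,

$$\tfrac12|e^{2\pi i/5}e^X-I|^2=\text{const}+\tfrac12\cos(2\pi/5)|X|^2+O(|X|^3).$$

So $e^{2\pi i/5}I$ is a trap for the set-point $I$, whatever the gains. In a representation given by Corollary 1, the closed loop is

$$\dot R=R\Omega,\qquad\dot\Omega=-k_p\operatorname{pr}_{\mathfrak g}(R_0^TR)-k_d\Omega,$$

where $\operatorname{pr}_{\mathfrak g}$ is the orthogonal projection onto the Lie algebra. This is the formula of [1], and it is now almost globally stabilizing.

### B. The rigid body

An affine function of $R\in SO(3)$ is a quadratic form in the unit quaternion, so all its resting points are global minima. The function $\frac12|R-R_0|^2=3-\operatorname{tr}(R_0^TR)$ is affine, which makes the standard embedding trap-free.

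For the integrator of [1], $(RR^T)^{-1}-I$ decays exactly like $e^{-2k_et}$, and $\Omega$ stays bounded. Theorem 3 therefore applies on all of $GL^+(3)\times\mathbb R^3$.

## V. Conclusions

After a suitable embedding, the linear attitude law of [1] stabilizes every set-point of any closed connected configuration space almost globally. The embedding can be chosen isometric for an analytic metric, or in a dimension depending only on $n$. We have not shown that both can be achieved at once. The proof of Theorem 2 uses compactness and gives no explicit value of $N(n)$.

## VI. Appendix

We prove Proposition 1. Parts A–C treat $n\ge3$, and Part D treats surfaces. All bounds, including those of quasi-isometries, depend only on $n$ and on parameters already fixed.

Let $\mathcal H_x$ be the space of pairs $(\nabla\phi,\nabla^2\phi)$ at $x$ with $\Delta\phi(x)=0$. Our choice of $m$ gives

$$q:=\dim\mathcal H_x=n+\tfrac12n(n+1)-1\ \ge\ n+m. \tag{6}$$

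### A. Construction of the metric

We give $Q$ a metric of bounded geometry and a quasi-isometry $\pi_0:Q\to Y$.

Consider a graph of bounded degree. A map from its vertices to a manifold is *regular* if neighbours have images a bounded distance apart and each unit ball has boundedly many preimages. A *thickening* has an $n$-ball for each vertex and a cylinder $[0,1]\times D^{n-1}$ for each edge. These are attached along disjoint discs, and their shapes range over a compact family.

**Lemma 3.** Let $n\ge3$. A regular map into an $n$-manifold of bounded geometry lies within bounded distance of an embedding of any given thickening, together with a collar. The embedding has bounded derivatives and is uniformly bi-Lipschitz at small scales. Cylinders may have to be reglued by reflections, unless the graph is a forest.

*Proof.* Separate the vertices by a small fixed distance, and embed the balls in disjoint charts. Choose a path of bounded length for each edge. For a forest, orient the balls consistently along these paths. Split the edges into boundedly many classes, with edges of one class far apart, and treat the classes in turn.

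Since $n\ge3$, general position moves a path to an embedded arc that misses the pieces already placed. A thin tube about the arc is the required cylinder. Its frame can be matched at both ends up to reflection.

Each such step takes place in a ball of bounded radius. The possible configurations in that ball form a compact family, by Cheeger–Gromov compactness. A solution for one configuration transfers to all nearby ones. Finitely many solutions therefore suffice at each stage, which gives uniform bounds. ∎

Suppose a tree maps regularly into two connected manifolds. Its smooth thickening is a ball. Embed this ball in both, remove its interior, and glue the two boundaries using the collars. The result is a connected sum with a metric of bounded geometry.

Since $n\ge3$, a path through the removed ball can be replaced by one of comparable length on its boundary. The sum is therefore quasi-isometric to the two manifolds joined by a unit segment at each vertex of the tree. If one summand is a standard sphere, the sum is diffeomorphic to the other, by the disc theorem [19].

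We apply this operation in $m+2$ rounds.

- Start with the unit sphere $\Sigma_0=S^n$. Suppose $\Sigma_k\cong S^n$ is quasi-isometric to $[0,L]^k$. Take $L+1$ copies and join consecutive ones along a spanning tree of the grid $\{0,\dots,L\}^k$. Each copy receives at most two disjoint trees. The result $\Sigma_{k+1}\cong S^n$ is quasi-isometric to $[0,L]^{k+1}$.

- Join two copies of $\Sigma_m$ along a spanning tree of the boundary grid. This gives $\Sigma\cong S^n$, quasi-isometric to the doubled cube and hence to $Y$.

- By [20], $Q$ immerses in the unit sphere $S^{2n-1}$. A generic immersion has no triple points, since $n\ge3$. Dilate it by $L$. For large $L$, the induced metric has bounded geometry and preimages of unit balls have bounded volume. A spanning tree of a unit net of $Q$, with edges of length at most $3$, then maps regularly into both $Q$ and $\Sigma$. Join the two along this tree.

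The result is diffeomorphic to $Q$. Each of its points is within bounded distance of the $\Sigma$ part, so it is quasi-isometric to $Y$. In particular, balls of radius $r$ have volume at most $C(1+r)^m$.

### B. Construction of a nearly harmonic map

We place a resistor network in $Q$ whose nodes satisfy (P2) and (P3) robustly. The rest of $Q$ will conduct poorly.

*The node.* Let $B=[-3,3]^n$. For a measure $\mathfrak m$ of total mass zero on $\partial B$, let $U[\mathfrak m]$ be the harmonic function with normal derivative $\mathfrak m$ and value zero at the origin. By reflection in the faces, its derivatives near the origin depend weakly continuously on $\mathfrak m$.

Fix $z_0$ in an open face. Every harmonic polynomial has the form $U[\mathfrak m]$ up to a constant. Hence the jets $JU[\delta_z-\delta_{z_0}](0)$, with $z$ in the open faces, span $\mathcal H_0$. Choose $z_1,\dots,z_m$ giving independent jets. Let $e_0,\dots,e_m\in\mathbb R^m$ be the unit vertices of a centred regular simplex, and put $U_*=U[\sum e_l\delta_{z_l}]$. Then $|J\langle\xi,U_*\rangle|\ge c|\xi|$ on a ball $O$ about the origin, of radius less than $1$. Fix a smooth $\beta\ge0$ of integral $1$, supported in $\frac12O$.

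*The network.* Let $\{p_i\}$ be a maximal $1$-separated set in $Y$, with Voronoi volumes $\mu_i$. Join $i$ to $j$ when $0<|p_j-p_i|\le D$. Identify $T_{p_i}Y$ isometrically with $\mathbb R^m$. Give the neighbour $j$ the type $l$ that maximizes $\langle e_l,p_j-p_i\rangle$. Comparison with integrals over sectors gives

$$\sum_{j\text{ of type }l}\mu_j(p_j-p_i)=c_mD^{m+1}\big(e_l+o(1)\big) \tag{7}$$

as $D\to\infty$ and $L/D\to\infty$.

Take a copy $B_i$ of $B$ for each vertex. For each edge take a flat cylinder of length $1$ and cross-sectional area $a\mu_i\mu_j$. Attach it orthogonally to $B_i$ within distance $1/D$ of $z_l$, where $l$ is the type of $j$. Choose $a=a(D)$ small enough that the attaching discs are disjoint.

Let $\mathfrak m_i$ have density $p_j-p_i$ on the disc leading to $j$, and let $M_i\in\mathbb R^{m+1}$ be its total mass. Solve

$$\Delta U_i=M_i\beta\ \text{ in }B_i,\qquad\partial_\nu U_i=\mathfrak m_i,\qquad U_i(0)=0 .$$

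By (7), $U_i/(a\mu_ic_mD^{m+1})\to U_*$ in $C^2(O)$. Fix $D$ so large that, on the copy $O_i$ of $O$,

$$|J\langle\xi,U_i\rangle|\ge c|\xi|,\qquad|\Delta\langle\xi,U_i\rangle|\le\tfrac\theta4|J\langle\xi,U_i\rangle|\qquad(\xi\in T_{p_i}Y). \tag{8}$$

The Neumann data are bounded, so the $U_i$ are bounded in $W^{1,4}$.

Embed the union $H$ of cubes and cylinders by Lemma 3, with $\pi_0(B_i)$ within bounded distance of $p_i$. Change the metric so that it is the given flat one near $H$. Bounded geometry and the quasi-isometry persist. From now on, $\beta$ denotes the sum of its copies $\beta_i$.

*The weights.* Let $\rho_0$ equal $1$ on the cubes, $\varepsilon$ on the cylinders and $\varepsilon^3$ elsewhere. Choose a smooth $\rho$ with $\rho_0\le\rho\le1$, and with derivatives bounded in terms of $\varepsilon$. We require it to differ from $\rho_0$ only on a set whose measure in each unit ball is sufficiently small in terms of $\varepsilon$. Then

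$$\int\rho|\zeta|^2\le C\int\big(\rho|\nabla\zeta|^2+\beta|\zeta|^2\big), \tag{9}$$

with $C$ independent of $\varepsilon$. Indeed, the unweighted inequality holds on the union of the cubes, on $H$ and on $Q$. Add these three with factors $1$, $\varepsilon$ and $\varepsilon^3$. The small exceptional set is handled by the Hölder and Sobolev inequalities.

Let $\bar\pi$ equal $p_i$ on $B_i$ and be linear along the cylinders. Extend it to a Lipschitz map $Q\to\mathbb R^{m+1}$ within bounded distance of $\pi_0$. Extend the $U_i$ to a map $U$ bounded in $W^{1,4}$ on unit balls, and put $\pi_1=\bar\pi+\varepsilon U$.

Define a flux $X$ by $X=\varepsilon\nabla U_i$ on cubes, $X=\varepsilon\nabla\bar\pi$ on cylinders and $X=0$ elsewhere. Its normal components match, so $\operatorname{div}X=\varepsilon\sum M_i\beta_i$. On each unit ball,

$$\int\rho^{-1}|X-\rho\nabla\pi_1|^2\le C\varepsilon^3. \tag{10}$$

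To see this, note that off the exceptional set the integrand is $0$ on cubes, $\varepsilon^3|\nabla U|^2$ on cylinders and $\varepsilon^3|\nabla\pi_1|^2$ elsewhere. The $W^{1,4}$ bound controls the exceptional set.

*The map.* By (9) there is a unique solution $\pi_2=\pi_1+\zeta$ of

$$\operatorname{div}(\rho\nabla\pi_2)=\operatorname{div}X+\beta(\pi_2-\pi_1).$$

It is smooth, because $\operatorname{div}X$ and $\beta\pi_1$ are smooth. Test the equation with $\zeta e^{-bd(\cdot,y)}$, for a small constant $b$ independent of $\varepsilon$. Using (9), (10) and polynomial volume growth, we obtain

$$\int\rho\big(|\nabla\zeta|^2+|\zeta|^2\big)e^{-bd(\cdot,y)}\le C\varepsilon^3\qquad\text{for every }y .$$

On a cube $\Delta\zeta=\beta\zeta$, so $\|\zeta\|_{C^2(O_i)}\le C\varepsilon^{3/2}$. Thus $\pi_2=p_i+\varepsilon U_i+o(\varepsilon)$ in $C^2(O_i)$. Fix $\varepsilon$ so that $\pi_2$ satisfies (8), with a new $c$ and with $\theta/3$ in place of $\theta/4$. By elliptic estimates, $\pi_2$ has bounded derivatives and is within bounded distance of $\pi_0$.

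Finally, multiply the metric by $\rho^{2/(n-2)}$. The new metric has bounded geometry and is unchanged on the cubes. In it, $\pi_2$ is harmonic outside $\bigcup\frac12O_i$.

### C. Removal of degenerate jets

It remains to obtain (P2) outside the $O_i$. Put $\mathcal A=-\Delta+\beta$. The weighted estimate above shows that $\mathcal A^{-1}s$ decays exponentially, with its derivatives, away from the support of $s$.

**Lemma 4.** There is a finite-dimensional space $\mathcal S\subset C_c^\infty(\frac12O)$, depending only on $n$, with the following property. If $x\notin\bigcup O_j$ and $O_i$ is nearest to $x$, then the map $s\mapsto J(\mathcal A^{-1}s)(x)$, from the copy of $\mathcal S$ in $O_i$ to $\mathcal H_x$, has a bounded right inverse.

*Proof.* Suppose not, and exhaust a dense subspace of sources by finite-dimensional ones. Passing to a pointed limit gives a connected manifold, a symmetric fundamental solution $\Gamma$ of $\mathcal A$, and a nonzero functional $\ell$ on $\mathcal H_x$ annihilating the jets from all sources in $\frac12O$. Extend $\ell$ linearly to all jets.

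The distribution $T(z)=\ell(J_x\Gamma(x,z))$ vanishes on $\frac12O$ and solves $\mathcal AT=0$ away from $x$. By unique continuation [21], it is supported at $x$. Since $\mathcal AT=\ell\circ J_x$ has order at most two, ellipticity forces $T$ to be a multiple of $\delta_x$. As $\beta(x)=0$, the functional $\ell\circ J_x$ is then a multiple of $\Delta$ at $x$. So $\ell$ vanishes on $\mathcal H_x$, a contradiction. ∎

Put $\pi_3=\pi_2+\sum_i\mathcal A^{-1}s_i$, where the $s_i$ are independent and uniform in a small fixed ball of $\mathcal S\otimes\mathbb R^{m+1}$. Choose the ball so small that (8) persists with $\theta/2$. The map $\pi_3$ has bounded derivatives and is harmonic outside the $O_i$.

Cover $Q$ by unit balls with bounded overlap, and let $\eta>0$ be small. For a ball with centre $y$, keep only the sources within distance $C\log(1/\eta)$. This changes $J\pi_3$ on the ball by at most $\eta$. Call the ball *bad* if the truncated map $\pi_3'$ satisfies $|J\langle\xi,\pi_3'\rangle(x)|\le2\eta$ for some $x$ in the ball outside $\bigcup O_i$ and some unit $\xi\in T_{\pi_0(y)}Y$.

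The pairs $(x,\xi)$ have an $\eta$-net of size $C\eta^{-(n+m-1)}$. If the ball is bad, the jet has norm at most $C\eta$ at some point of this net. At a given point, Lemma 4 bounds the probability of this by $C\eta^q$, after conditioning on all sources but the nearest. By (6), a ball is bad with probability at most $C\eta$.

Each bad event is independent of the collection of all but $K\le C\log^m(1/\eta)$ others. The Lovász local lemma [22] says that such events can all be avoided if each has probability at most $1/(e(K+1))$. This holds for a small $\eta$ depending only on $n$. Fix sources for which no ball is bad. Then $|J\langle\xi,\pi_3\rangle|\ge\eta$ for all the pairs considered.

Set $\pi=L\pi_3/|\pi_3|$. Since $|\pi_3|=L+O(1)$, both $J\pi$ and $\Delta\pi$ differ by $O(1/L)$ from the tangential parts of $J\pi_3$ and $\Delta\pi_3$. Tangent spaces of $Y$ at bounded distance also differ by $O(1/L)$. So (P2), (P3) and the inequalities of (P1) hold for large $L$.

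The condition $\nabla\pi=0$ has codimension $mn>n$. An arbitrarily small generic perturbation therefore removes it and keeps the other properties.

### D. Construction for surfaces

Take the flat disc of radius $10$ and insert a handle or a cross-cap of size $s$ at its centre. Consider the harmonic map to $\mathbb R^2$ that equals the identity on the boundary. It is bounded by the maximum principle. Isolated singularities of bounded harmonic functions are removable, so as $s\to0$ the map converges smoothly to the identity away from the centre. Fix $s$ small.

Apply the argument of Lemma 4 to the Dirichlet Green's function, with sources in $9<|x|<10$. It gives finitely many functions, harmonic within radius $9$, whose jets span $\mathcal H_x$ everywhere within radius $8$. The pairs $(x,\xi)$ with $|\xi|=1$ form a set of dimension $3<q=4$. By Sard's theorem, adding a small generic $\mathbb R^2$-valued combination of these functions gives (P2) there. Now interpolate to the identity across $3\le|x|\le4$. On that annulus the map is $C^2$-close to the identity, so (P2) and the second alternative of (P3) hold.

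This produces two fixed models. Every closed surface is a sphere with handles or cross-caps. For large $L$, insert the required models far apart in $Y$ using exponential coordinates, and join the flat and spherical metrics across $5\le|x|\le6$. Let $\pi$ be the identity elsewhere. The errors are $O(1/L)$, so (P2), (P3) and the inequalities of (P1) hold with absolute constants. A small generic perturbation again makes $\nabla\pi$ nowhere zero. This completes the proof of Proposition 1. ∎
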